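# The Exact Minimax Risk in a Lagged Stochastic Volatility Model with Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact asymptotic minimax risk for estimating, at a point, the autoregression function of the log-volatility in the lagged stochastic volatility model with Gaussian shocks and known mean return. Let the function have its $s$-th derivative bounded by $L$ near the point and grow with slope at most $\gamma<1$, and let the shocks have correlation $\rho\in(-1,1)$. The risk from $T$ returns is then asymptotic to $\mathcal K_sL(\theta/\log T)^s$, where $\mathcal K_s$ is Favard's constant and $\cos\theta=\rho^2/\{1+(\gamma^2-\rho^2)^+\}$. It is attained by an estimator that needs only $s$ and $\gamma$. The deconvolution kernel estimators of Franke, Härdle and Kreiss cannot improve on the value for $\theta=\pi/2$, so they are suboptimal whenever $\rho\ne0$.

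## 1 Introduction

Option prices depend on how the volatility of the underlying asset evolves, and this has to be inferred from returns. Franke, Härdle and Kreiss (1998) let the log-volatility follow an autoregression with an unknown function $m$. Its shocks may have a correlation $\rho$ with those of the returns, the so-called leverage. They treated logarithms of absolute returns as noisy measurements of the log-volatility and adapted the deconvolution estimator of Fan and Truong (1993). Their Theorem 3.4 gives a pointwise error $O_p((\log T)^{-2})$ for twice continuously differentiable $m$.

Comte (2004) studied the rates of such estimators further. Comte, Lacour and Rozenholc (2010) obtained adaptive estimators when noise and volatility are independent, and Lacour (2008) treated the transition density. Fan and Truong (1993) proved that logarithmic rates are optimal for independent data. Exact constants in density deconvolution with dominating bias are due to Butucea and Tsybakov (2008). We know of no earlier result on the exact risk for $m$, or on how it depends on the leverage.

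We show that leverage can be used to get past the limit of deconvolution. Suppose that the shocks are Gaussian with $|\rho|<1$, that $|m(x)|\le A+\gamma|x|$ with $\gamma<1$, and that $|m^{(s)}|\le L$ near the point of interest, for an integer $s\ge1$. In the lagged model with known mean return, the minimax risk is

$$(1+o(1))\,\mathcal K_sL\Big(\frac{\theta}{\log T}\Big)^s,\qquad \theta=\arccos\frac{\rho^2}{1+(\gamma^2-\rho^2)^+},\tag{1.1}$$

where $\mathcal K_s=\frac4\pi\sum_{j\ge0}(-1)^{j(s+1)}(2j+1)^{-s-1}$. In particular $\mathcal K_2=\pi^2/8$. The estimators of Franke, Härdle and Kreiss lose at least the factor $(\pi/2\theta)^s$, which tends to infinity as $|\rho|\to1$.

The gain arises because the next absolute return is a noisy reading of the shock that masks the present volatility. The useful readings come from rare large shocks. A large return can also result from volatility that has built up unnoticed, and this is the likelier explanation exactly when $\gamma>|\rho|$. This accounts for the two regimes in (1.1).

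The factor $\mathcal K_s$ comes from the classical Bohr–Favard inequality, in the spirit of the link between estimation and optimal recovery (Donoho (1994)). Our contribution is the angle $\theta$, an estimator that reaches it, and a lower bound for the whole observed sequence.

## 2 The lagged model and its parameter class

We observe the centered returns $R_1,\dots,R_T$ from the stationary solution of

$$R_t=e^{\xi_{t-1}}W_t,\qquad \xi_t=m(\xi_{t-1})+\eta_t,\qquad \eta_t=aW_t+\tau Z_t.\tag{2.1}$$

All $W_t,Z_t$ are independent standard normal variables, $a=\rho\sigma$ and $\tau=\sigma\sqrt{1-\rho^2}$, with $\sigma>0$ and $|\rho|<1$. Put

$$X_t=\log|R_t|=\xi_{t-1}+\log|W_t|.$$

We estimate $m(0)$. Any other point $x_0$ is reduced to this one by passing to $\xi_t-x_0$ and $e^{-x_0}R_t$.

Fix an integer $s\ge1$, a number $\gamma\in[0,1)$ and $L,A,d>0$. Let $\mathcal M$ consist of the measurable $m$ such that

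$$|m(x)|\le A+\gamma|x|\ \text{ on }\mathbb R,\qquad m^{(s-1)}\text{ is $L$-Lipschitz on }[-d,d].\tag{A}$$

Every twice continuously differentiable $m$ with $\limsup_{|x|\to\infty}|m(x)/x|<1$ lies in such a class with $s=2$. The angle in (1.1) can be written as

$$\cos\theta=\frac{\rho^2}{2-\rho^2-\tau^2/V},\qquad V=\max\Big\{\sigma^2,\frac{\tau^2}{1-\gamma^2}\Big\}.\tag{2.2}$$

Throughout, $n=\log T$, $\ell=\lceil n^{1/3}\rceil$, and $\langle Y_t\rangle$ is the average over $\ell<t<T$. We write $\varphi_\tau$ for the $\mathcal N(0,\tau^2)$ density, $\varphi=\varphi_1$, and $\phi_f(u)=\int e^{iux}f(x)dx$. Constants $c,C>0$ and remainder terms are uniform in $m\in\mathcal M$. In Sections 2 and 3 they are also locally uniform in $(\rho,\sigma,L,A,d)$. "With high probability" means outside an event of probability $O(T^{-c})$.

We use four consequences of (A).

**(F1)** Since $|\xi_t|\le\sum_{j\ge0}\gamma^j(A+|\eta_{t-j}|)$, we have $Ee^{\lambda|\xi_t|}\le Ce^{C\lambda^2}$ for $\lambda\ge0$.

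**(F2)** The stationary density $p(x)=E\varphi_\sigma(x-m(\xi_0))$ has bounded derivatives of every order, and $p(0)\ge c$.

**(F3)** We have $E(|\xi_1|\mid\xi_0=x)\le\gamma|x|+A+\sigma$, and the transition kernels have a common minorization on every bounded interval. By Harris' theorem with explicit constants (Hairer and Mattingly (2011), Theorem 1.3), the $j$-step law from $x$ is within $C(1+|x|)e^{-cj}$ of $p$ in total variation. Thus $(R_t)$ is geometrically strongly mixing.

Let $Y_t=y_T(R_{t-\ell},\dots,R_{t+1})$ satisfy $EY_t^4\le e^{Cn}$. Use the Cauchy–Schwarz inequality for lags up to $n^2$ and Davydov's covariance inequality (Bosq (1996), Corollary 1.1) for the others. This gives $\operatorname{Var}\langle Y_t\rangle\le C(n^2EY_t^2+1)/T$. So if $EY_t^2\le T^{1-c}$, then $\langle Y_t\rangle=EY_t+O(T^{-c/4})$ with high probability.

**(F4)** Write $m=P+\varrho$, where $P$ is the Taylor polynomial of degree $s-1$ at $0$. It is bounded on $[-d,d]$, so its coefficients are bounded. Hence $|\varrho(x)|\le C|x|^s$ and $|m(x)-m(0)|\le C|x|$ on $\mathbb R$.

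## 3 Estimates that use the leverage

We estimate a kernel average of $m$ containing frequencies up to nearly $n/\theta$. Deconvolution reaches only $2n/\pi$, and it will be used for the low frequencies.

Call $\psi$ a *Gevrey function* if $\|\psi^{(j)}\|_\infty\le C^{j+1}(j!)^{5/4}$ for all $j$. Fix an even real Gevrey function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Fix also $\epsilon\in(0,\frac12)$, on which constants may depend.

**Lemma 3.1:** *There is an even real kernel $K$ such that $\phi_K$ is a Gevrey function supported in $(-1,1)$ and*

$$\Big|\int KF-F(0)\Big|\le(\mathcal K_s+\epsilon)\|F^{(s)}\|_\infty$$

*for every $F$ with Lipschitz $F^{(s-1)}$.*

For $\operatorname{Re}z>-1$ let $M(z)=E|W_1|^z=2^{z/2}\Gamma(\frac{1+z}2)/\sqrt\pi$. If $\phi_f$ has compact support, define

$$f^\dagger(x)=\frac1{2\pi}\int\frac{\phi_f(-u)}{M(iu)}e^{iux}du,\qquad D_j(f)=\big\langle f^\dagger(X_t)\,(X_{t+1}-E\log|W_1|)^j\big\rangle .$$

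Let $\phi_{f_*}(u)=\chi(2u/n)$ and $\hat p(x)=D_0(f_*(\cdot-x))$. Let $Q$ be the Taylor polynomial of degree $s$ of $1/\hat p$ at $0$. Compute the pilot estimates

$$\hat a=\sqrt{\pi/2}\,\langle\operatorname{sgn}(R_t)X_{t+1}\rangle,\qquad \tilde m=D_1(f_*Q),$$

$$\hat\sigma^2=D_2(f_*Q)-\hat a^2D_0((f_*Q)')-\tilde m^2-\pi^2/8,$$

and then round $\hat a,\tilde m,\hat\sigma$ to multiples of $n^{-2}$.

**Lemma 3.2:** *(i) Let $\phi_f(u)=\psi(u/n)$, where each derivative of $\psi$ is bounded uniformly in $T$, and $\psi$ vanishes outside $[-b,b]$ for a fixed $b<2/\pi$. Then $D_1(fQ)=\int fm+O(n^{-s-1})$ with high probability.*

*(ii) With high probability,*

$$|\hat a-a|+|\hat\sigma-\sigma|\le Cn^{-2},\qquad|\tilde m-m(0)|\le Cn^{-1}.\tag{3.1}$$

Define $\hat\rho,\hat\tau,\hat V,\hat\theta$ by substitution, and write $K_N(x)=NK(Nx)$. If $|\hat\rho|<\epsilon$, take $N=2(1-\epsilon)n/\pi$ and $\hat m_\epsilon=D_1(K_NQ)$.

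Now let $|\hat\rho|\ge\epsilon$ and take $N=(1-\epsilon)n/\hat\theta$. Split $K_N=f_0+f_1$, where $\phi_{f_0}(u)=\phi_K(u/N)\chi(2u/n)$. Then

$$f_1(x)=\frac1\pi\operatorname{Re}\int\psi_1(u/n)e^{iux}du,\qquad \psi_1(v)=\phi_K(nv/N)\{1-\chi(2v)\}1\{v>0\}.$$

The function $\psi_1$ is supported in a fixed compact interval $\mathcal I\subset(0,\infty)$.

We pair the frequency $u$ with a complex power $|R_{t+1}|^z$ of the next return. Set

$$\lambda=\Big(\frac{\hat V\sin\hat\theta}{\hat V+(\hat V-\hat\sigma^2)\cos\hat\theta}\Big)^{1/2},\qquad \omega=\lambda e^{i\hat\theta/2},\qquad \zeta=\frac{\omega-i/\omega}{|\hat a|},\qquad z=z(u)=\zeta\sqrt u .$$

The role of the characteristic function of the noise passes to

$$H(u)=E\big[1\{aW_1>0\}|W_1|^{iu}e^{z\eta_1}\big].$$

Its saddle point approximation, with principal branches, is

$$H_0(u)=\frac{\omega}{\sqrt{\omega^2+i}}(\omega\sqrt u)^{iu}\exp\{u(\hat\tau^2\zeta^2+\omega^2-2i)/2\}.$$

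We use only dates that follow a run of moderate returns. With $J_t=1\{|X_t|\le\ell\}$ and $I_t=J_{t-\ell+1}\cdots J_t$, put

$$g(x,y)=\frac1\pi\operatorname{Re}\int\psi_1(u/n)\frac{e^{iux+z(y-\tilde m)}}{zM(z)H_0(u)}du,\qquad S_t=I_{t-1}1\{\hat aR_t>0\}\,g(X_t,X_{t+1}).$$

The estimator is

$$\hat m_\epsilon=D_1(f_0Q)+Q(0)\langle S_t\rangle.\tag{3.2}$$

In both cases we truncate $\hat m_\epsilon$ to $[-n,n]$, and set it to zero if any step is undefined.

In Lemmas 3.3 and 3.5, $(\hat a,\hat\sigma,\tilde m)$ is a *nonrandom* triple satisfying (3.1) and $|\hat\rho|\ge\epsilon$. The conclusions are uniform over these triples.

**Lemma 3.3:** *(i) We have $\operatorname{Re}\zeta\ge c$ and $2\hat V(\operatorname{Re}\zeta)^2=\operatorname{Re}(\hat\tau^2\zeta^2+\omega^2)$.*

*(ii) The function $h(v)=H(nv)/H_0(nv)$ extends holomorphically to a fixed complex neighbourhood $\mathcal U$ of $\mathcal I$, and $\sup_{\mathcal U}|h-1|\to0$.*

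**Lemma 3.4:** *Uniformly for $0\le\Lambda\le C\sqrt n$, we have $E[I_te^{\Lambda\xi_t}]\le\exp\{V\Lambda^2/2+o(n)\}$.*

**Lemma 3.5:** *(i) $ES_t=p(0)\int f_1m+o(n^{-s})$, and $\int f_1m=O(n^{-s})$.*

*(ii) $ES_t^2\le T^{1-\epsilon+o(1)}$ and $ES_t^4\le e^{Cn}$.*

These lemmas give the upper bound.

**Theorem 3.6:** *In model (2.1) there is an estimator $\hat m$, depending only on $s$ and $\gamma$, such that for all $|\rho|<1$, all $\sigma,L,A,d>0$ and all $1\le q<\infty$,*

$$\limsup_{T\to\infty}\,(\log T)^s\sup_{m\in\mathcal M}\big(E|\hat m-m(0)|^q\big)^{1/q}\le\mathcal K_sL\theta^s .$$

## 4 A matching lower bound

Here $\rho$ and $\sigma$ are fixed and may be known. For $\gamma\le|\rho|$, the angle $\theta$ is the same as for the smaller class with $\gamma=0$. In the construction we may therefore assume that $\gamma=0$ or $\gamma>|\rho|$.

The $s$-fold periodic mean-zero primitive of $\operatorname{sgn}\sin x$, the Euler spline, has maximum $\mathcal K_s$. Translating and mollifying it gives a smooth function $e_s$ with

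$$e_s(x+\pi)=-e_s(x),\qquad|e_s^{(s)}|\le1,\qquad e_s(0)\ge\mathcal K_s-\epsilon.$$

Fix $\alpha\in(0,\theta/2)$. Now put $N=n/(2\alpha)$, $\delta=(1-\epsilon)LN^{-s}$ and

$$m_\pm(x)=m_0(x)\pm\delta e^{-\kappa x^2}e_s(Nx),\qquad m_0(x)=\gamma x\sin\nu x.\tag{4.1}$$

Choose $\nu>0$ so small that $|m_0^{(s)}|\le\epsilon L/2$ on $[-d,d]$. For any fixed $\kappa>0$ and large $T$, both $m_\pm$ belong to $\mathcal M$ and $|m_\pm-m_0|\le1$.

A *block* consists of $k\ge2$ steps of (2.1), started from a variable $\xi_0$ that obeys the moment bound in (F1). Each step uses a prescribed one of $m_+,m_-$, and the last uses $m_+$. Let $\mathcal G_j$ be generated by $\xi_0,R_1,\dots,R_j$, and let $p_j$ be the conditional density of $\xi_j$ given $\mathcal G_j$. Call a nonnegative random variable *tame* if each of its moments is bounded uniformly over large $T$ and all such blocks.

**Lemma 4.1:** *Let $\gamma>0$ and $0<v<\tau^2/(1-\gamma^2)$. For some $k$, the variable $\sup_y e^{-y^2/(2v)}/p_k(y)$ is tame.*

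Let $q_+$ be the conditional density of $(R_k,\xi_k)$ given $\mathcal G_{k-1}$. Let $q_-$ be the same density when the last step uses $m_-$ instead.

**Lemma 4.2:** *One can choose $k$ and $\kappa$ such that, uniformly over blocks and large $T$,*

$$E\iint\frac{(q_+-q_-)^2}{q_+}\le C\delta^2e^{-2\alpha N}.$$

Together with Theorem 3.6, this leads to the main result.

**Theorem 4.3:** *Consider model (2.1) with $|\rho|<1$ and $\sigma>0$. For every integer $s\ge1$, $\gamma\in[0,1)$, $L,A,d>0$ and $1\le q<\infty$,*

$$\lim_{T\to\infty}(\log T)^s\inf_{\hat m}\sup_{m\in\mathcal M}\big(E|\hat m-m(0)|^q\big)^{1/q}=\mathcal K_sL\Big(\arccos\frac{\rho^2}{1+(\gamma^2-\rho^2)^+}\Big)^s .$$

*The infimum is over all estimators based on $R_1,\dots,R_T$. The limit is the same whether or not $\rho$ and $\sigma$ are known.*

Up to the range of summation, the estimator of Franke, Härdle and Kreiss is $D_1(f)/D_0(f)$ with $f(x)=h^{-1}K(-x/h)$. They require $\phi_K$ to be supported in $[-M_0,M_0]$ and $h=c_0/\log T$ with $c_0>M_0\pi/2$.

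**Proposition 4.4:** *For every such bandwidth, every such integrable $K$ with $\int K=1$, and every $|\rho|<1$,*

$$\liminf_{T\to\infty}\,(\log T)^s\sup_{m\in\mathcal M}E\big|D_1(f)/D_0(f)-m(0)\big|\ge\mathcal K_sL(\pi/2)^s.$$

For $s=2$, $\rho=-0.7$ and $\gamma=0.95$, the minimax constant is about $60\%$ of this bound.

**Remark.** These comparisons are asymptotic and concern the worst case over $\mathcal M$. We make no claim about moderate sample sizes. The case $|\rho|=1$, adaptation to $s$ and $\gamma$, and the contemporaneous model $R_t=e^{\xi_t}W_t$ with $\rho\ne0$ are not covered.

## Proofs

**Proof of Lemma 3.1:**

We use the Bohr–Favard inequality on the line (Hörmander (1954)): if $F$ and $F^{(s)}$ are bounded and the spectrum of $F$ does not meet $(-1,1)$, then $\|F\|_\infty\le\mathcal K_s\|F^{(s)}\|_\infty$.

Define $G_*$ by $\phi_{G_*}(u)=(1-\chi(u))/(-iu)^s$. This transform and its derivative lie in $L^2$, so $G_*\in L^1$. Let $\mathcal E$ be the space of functions whose transform is a Gevrey function supported in $(-1,1)$. By the Hahn–Banach theorem, the $L^1$ distance from $G_*$ to $\mathcal E$ equals $(G_**b)(0)$ for some $b$ with $\|b\|_\infty\le1$ and $(f*b)(0)=0$ for all $f\in\mathcal E$.

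Gevrey test functions are dense among test functions, so the spectrum of $b$ avoids $(-1,1)$. The same holds for $F=G_**b$, and $F^{(s)}=b$. The distance is therefore at most $\mathcal K_s$.

Choose $G\in G_*+\mathcal E$ with $\|G\|_1\le\mathcal K_s+\epsilon$. Let $K$ be the unit point mass at zero minus the distributional derivative $G^{(s)}$. Then $K\in\mathcal E$, and $F-K*F=G*F^{(s)}$ for compactly supported $F$. For general $F$, apply this to $F\chi(\cdot/j)$, whose $s$-th derivatives are uniformly bounded, and let $j\to\infty$. Finally, replace $K$ by the even part of its real part. ■

**Proof of Lemma 3.2:**

We have $E[|W_1|^{iu}W_1]=0$, the symmetry used by Franke, Härdle and Kreiss. Also $M(2+iu)=(1+iu)M(iu)$ and $\operatorname{Var}\log|W_1|=\pi^2/8$. Conditioning on $\xi_{t-1}$ gives

$$ED_0(f)=\int fp,\quad ED_1(f)=\int fmp,\quad ED_2(f)=\int\{f\,(m^2+\sigma^2+\tfrac{\pi^2}8)+a^2f'\}p.\tag{P.1}$$

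Since $|M(iu)|^{-2}=\cosh(\pi u/2)$, a function $f$ as in (i) satisfies $\|f^\dagger\|_\infty^2\le n^CT^{\pi b/2}$. The same bound holds for $x^if(x)$ and its derivatives of fixed order. By (F3), the corresponding $D_j$ are within $O(T^{-c})$ of their means with high probability. We work on this event.

All moments of $f_*$ of positive order vanish. Thus (F2) gives $\hat p^{(i)}(0)=p^{(i)}(0)+O(n^{-s-1})$ for $i\le s$. The coefficients of $Q$ are therefore bounded, and

$$|Q(x)p(x)-1|\le C(|x|^{s+1}+n^{-s-1}),\qquad x\in\mathbb R.$$

By linearity in these coefficients, $D_j(fQ)$ and $D_0((fQ)')$ are given by the integrals in (P.1) up to $O(T^{-c})$. As $\int|f(x)||x|^jdx=O(n^{-j})$ for each $j$, assertion (i) follows.

By (F4) we obtain $\tilde m=m(0)+O(n^{-1})$. Next, $E[\operatorname{sgn}(R_t)X_{t+1}]=a\sqrt{2/\pi}$, so (F3) gives the claim for $\hat a$. Finally,

$$\hat\sigma^2-\sigma^2=\int f_*\,(m-m(0))^2-\Big(\int f_*\,(m-m(0))\Big)^2+O(n^{-2})=O(n^{-2}).$$

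Rounding preserves these bounds. ■

**Proof of Lemma 3.3:**

(i) We omit the hats. Put $U_1=V+(V-\sigma^2)\cos\theta$ and $U_2=V-(V-\tau^2)\cos\theta$. We have

$$|a|\operatorname{Re}\zeta=\lambda\cos\tfrac\theta2-\lambda^{-1}\sin\tfrac\theta2,\qquad a^2\operatorname{Re}(\zeta^2)=(\lambda^2-\lambda^{-2})\cos\theta.$$

The first expression is positive because $\lambda^2>\sin\theta/(1+\cos\theta)=\tan\frac\theta2$. It is bounded away from zero by compactness. Further,

$$a^2\{2V(\operatorname{Re}\zeta)^2-\operatorname{Re}(\tau^2\zeta^2+\omega^2)\}=\lambda^2U_1+\lambda^{-2}U_2-2V\sin\theta .$$

By (2.2), $\{V(\sigma^2+\tau^2)-\sigma^2\tau^2\}\cos\theta=Va^2$, which gives $U_1U_2=V^2\sin^2\theta$. Since $\lambda^2=V\sin\theta/U_1$, the right side vanishes.

(ii) The number $\omega$ stays in a compact subset of the sector $0<\arg\omega<\pi/4$. For $u>0$,

$$H(u)=e^{\tau^2z^2/2}\int_0^\infty w^{iu}e^{|a|zw}\varphi(w)dw.$$

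Rotate the path to the ray through $\omega$ and substitute $w=\omega\sqrt u\,e^y$. With $\Phi(y)=-\frac12\omega^2(e^y-1)^2+i(y+1-e^y)$, this gives

$$\frac{H(u)}{H_0(u)}=e^{u\delta_2}\sqrt{\frac{u(\omega^2+i)}{2\pi}}\int_{\mathbb R}\exp\{u\Phi(y)+u\delta_1e^y+y\}\,dy .$$

Here $\delta_1=(\omega^2-i)(|a/\hat a|-1)$ and $\delta_2=(\tau^2-\hat\tau^2)\zeta^2/2$ are $O(n^{-2})$.

Replace the half-line $y\le-1$ by the ray $y=-1-x+ibx$, $x\ge0$, with a small fixed $b>0$. This is allowed because $|e^{iuy}|\le1$ between the two paths and $e^y$ decays there. On the ray, $|e^y-e^{-1-x}|\le b$. So for small $b$ we have $\operatorname{Re}\Phi\le-c(1+x)$ and $|\Phi|\le C(1+x)$. On $[-1,\infty)$ we have $\operatorname{Re}\Phi\le-c(e^y-1)^2$ and $|\Phi|\le C(e^y-1)^2$.

Hence $\operatorname{Re}(v\Phi)$ obeys the same upper bounds, with a smaller $c$, for $v$ in a small neighbourhood $\mathcal U$ of $\mathcal I$. The new integral with $u=nv$ is thus holomorphic on $\mathcal U$, and the ray contributes $O(e^{-cn})$. On $[-1,\infty)$ the integrand is bounded by $Ce^{-cny^2}$, and $\Phi(y)=-\frac12(\omega^2+i)y^2+O(|y|^3)$ near zero. After rescaling $y$ by $\sqrt n$, dominated convergence shows that the integral equals $(1+o(1))\sqrt{2\pi/\{nv(\omega^2+i)\}}$, uniformly. ■

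**Proof of Lemma 3.4:**

We bound $E[J_te^{\Lambda\xi_t^+}\mid\xi_{t-1}=x]$ in three cases, using $\xi_t^+\le A+\gamma|x|+|\eta_t|$.

- If $x>2\ell$, then $J_t=1$ forces $|W_t|\le1$. The bound is $2\exp\{\Lambda(A+|a|+\gamma x)+\Lambda^2\tau^2/2\}$.
- If $|x|\le2\ell$, the bound is $2\exp\{\Lambda(A+2\ell)+\Lambda^2\sigma^2/2\}$.
- If $x<-2\ell$, then $J_t=1$ forces $|W_t|\ge e^{|x|/2}$. The Cauchy–Schwarz inequality gives $2\exp\{\Lambda(A+|x|)+\Lambda^2\sigma^2-e^{|x|}/4\}$, which is at most $1$ for large $n$.

Let $b_j(\Lambda)=1+e^{-V\Lambda^2/2}E[J_{t-j+1}\cdots J_te^{\Lambda\xi_t^+}]$. Since $\sigma^2\le V$ and $\tau^2+\gamma^2V\le V$, the three bounds give

$$b_j(\Lambda)\le3e^{C\ell\Lambda}b_{j-1}(\gamma\Lambda).$$

Iterating and using (F1), we get $b_\ell(\Lambda)\le3^\ell e^{C\ell\Lambda/(1-\gamma)}b_0(\gamma^\ell\Lambda)=\exp\{O(n^{5/6})\}$. ■

**Proof of Lemma 3.5:**

Shrink $\mathcal U$ so that $z=\zeta\sqrt{nv}$ satisfies $\operatorname{Re}z\ge c\sqrt n$ on it. For $F$ holomorphic on $\mathcal U$ and real $x$,

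$$\Big|\int\psi_1(v)F(v)e^{invx}dv\Big|\le C\sup_{\mathcal U}|F|\;e^{-c|nx|^{4/5}}.\tag{P.2}$$

Indeed, Cauchy's estimates give $\|(\psi_1F)^{(j)}\|_1\le C^{j+1}(j!)^{5/4}\sup_{\mathcal U}|F|$, and we integrate by parts $\lfloor c|nx|^{4/5}\rfloor$ times.

(i) For large $n$, the signs of $a$ and $\hat a$ agree. Condition on the past up to time $t-1$ and use $X_{t+1}=m(\xi_{t-1})+\eta_t+\log|W_{t+1}|$. This gives

$$ES_t=\int\Psi(x,m(x)-\tilde m)\,p^*(x)dx,$$

where

$$\Psi(x,\mu)=\frac n\pi\operatorname{Re}\int\psi_1(v)h(v)z^{-1}e^{invx+z\mu}dv,\qquad p^*(x)=E\big[I_{t-1}\varphi_\tau(x-m(\xi_{t-2})-aW_{t-1})\big].$$

The formula for $p^*$ holds because $Z_{t-1}$ is independent of $(I_{t-1},\xi_{t-2},W_{t-1})$. So $p^*\le p$, and $p^*$ has bounded derivatives of every order. Moreover $p(0)-p^*(0)\le C\ell\,\mathbb P(|X_1|>\ell)=o(1)$.

By (F4) and (3.1), $|m(x)-\tilde m|\le C(|x|+n^{-1})$. Thus (P.2) yields

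$$|\Psi(x,m(x)-\tilde m)|\le C\sqrt n\exp\{C\sqrt n|x|-c|nx|^{4/5}\}.$$

For $|x|\le n$ we have $\sqrt n|x|\le n^{-1/10}|nx|^{4/5}$. The region $|x|>n$ contributes $O(e^{-cn^2})$ by (F1). We may therefore insert the factor $\chi(\sqrt nx)$ in the integral at a cost $O(\exp(-cn^{2/5}))$.

By the mean value theorem, for $|x|\le n^{-1/2}$,

$$\Psi(x,m(x)-\tilde m)=\Psi(x,P(x)-\tilde m)+\varrho(x)\,\partial_\mu\Psi(x,\mu_x),\qquad|\mu_x|\le C(|x|+n^{-1}).$$

For $v\in\mathcal I$, the $j$-th derivative of $x\mapsto e^{z(P(x)-\tilde m)}\chi(\sqrt nx)p^*(x)$ is $O(n^{j/2})$. Its integral against $e^{invx}$ is thus $O(n^{-j/2})$ for every $j$. So the first term contributes $o(n^{-s})$.

For the second term, apply (P.2) to $F=he^{z\mu_x}-1$:

$$|\partial_\mu\Psi(x,\mu_x)-f_1(x)|\le Cn\{o(1)+\sqrt n|x|\}e^{-c|nx|^{4/5}}.$$

Also $|f_1(x)|\le Cne^{-c|nx|^{4/5}}$ and $|\varrho(x)|\le C|x|^s$. It follows that $ES_t=p(0)\int f_1\varrho+o(n^{-s})$ and $\int f_1\varrho=O(n^{-s})$. Finally $\int f_1P=0$, because $\phi_{f_1}$ vanishes near zero.

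(ii) Stirling's formula gives $|\log M(z)|\le C\sqrt n\log n$ on $\mathcal U$, and likewise for $M(2\operatorname{Re}z)$. For real $u$, Lemma 3.3(i) gives

$$|H_0(u)|\asymp\exp\{\hat V(\operatorname{Re}z)^2-u\hat\theta/2\}.$$

Hence $|g(x,y)|\le\exp(Cn+C\sqrt n\,y^+)$, and the fourth moment bound follows from (F1).

By Lemma 3.4 and (3.1), the $L^2$ norm of $I_{t-1}J_te^{zX_{t+1}}$ is at most $\exp\{\hat V(\operatorname{Re}z)^2+o(n)\}$. Minkowski's inequality over $u\le N$ now gives

$$E[S_t^2J_t]\le e^{N\hat\theta+o(n)}=T^{1-\epsilon+o(1)}.$$

On $\mathcal U$ we have $|1/H_0(nv)|\le e^{Cn\log n}$. For $|x|>\ell$, (P.2) therefore gives

$$|g(x,y)|\le\exp\{Cn\log n+C\sqrt n\,y^+-cn^{16/15}\}.$$

So $E[S_t^2(1-J_t)]\to0$ by (F1). ■

**Proof of Theorem 3.6:**

Only $O(n)$ points of the rounding grid satisfy (3.1). Apply Lemma 3.2(i) at each of them, and Lemma 3.5 with (F3) at those where $|\hat\rho|\ge\epsilon$. A union bound, together with $Q(0)p(0)=1+o(1)$, shows that with high probability

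$$\hat m_\epsilon=\int K_Nm+o(n^{-s}).$$

Extend $m|_{[-d,d]}$ to $\mathbb R$ by its Taylor polynomials of degree $s-1$ at $\pm d$. As $K$ decreases rapidly, this changes $\int K_Nm$ by $o(n^{-s})$. In both cases of the construction, $n/N\le(\theta+\epsilon)/(1-\epsilon)+o(1)$. Lemma 3.1 then gives, with high probability,

$$n^s|\hat m_\epsilon-m(0)|\le(\mathcal K_s+\epsilon)L\Big(\frac{\theta+\epsilon}{1-\epsilon}\Big)^s+o(1).$$

On the exceptional event the error is at most $n+A$. The same bound therefore holds in every $L^q$.

Exhaust the range of $(\rho,\sigma,L,A,d)$ by increasing compact sets $\mathcal C_j$. For $j\ge3$ choose $T_j\uparrow\infty$ such that, for $\epsilon=1/j$, $q=j$ and $T\ge T_j$, the remainder is at most $1/j$ on $\mathcal C_j$. Take $\hat m=\hat m_{1/j}$ for $T_j\le T<T_{j+1}$. ■

**Proof of Lemma 4.1:**

We first record some facts that hold for all $\gamma\ge0$. For $j\ge1$, the density $p_j$ is a mixture of translates of $\varphi_\tau$. It is therefore entire, and for real $x,h$,

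$$|p_j(x+ih)|\le e^{h^2/(2\tau^2)}p_j(x),\qquad \frac{p_j(x+h)}{p_j(x)}=E\big[e^{-hZ_j/\tau-h^2/(2\tau^2)}\mid\mathcal G_j,\xi_j=x\big].\tag{P.3}$$

Given $\mathcal G_j$, the return $R_{j+1}$ has density $\Pi_j(r)=\int p_j(x)e^{-x}\varphi(re^{-x})dx$. Given $\mathcal G_{j+1}$, the state $\xi_j$ has density

$$\bar p_j(x)=p_j(x)e^{-x}\varphi(R_{j+1}e^{-x})/\Pi_j(R_{j+1}).$$

With the sign used in step $j+1$,

$$p_{j+1}(y)=\int\bar p_j(x)\varphi_\tau(y-m_\pm(x)-aR_{j+1}e^{-x})dx.$$

Now let $\gamma>0$. Put $D=2\pi/\nu$ and $\Gamma_j(b)=(1+|b|)^{-1}\min_{[b,b+D]}\bar p_j$. Suppose that $b\ge X_{j+1}$ and $|\mu|\le\gamma b^+$. On $[b,b+D]$ the function $m_0$ takes the value $\mu$, and we have $|m_0'|\le C(1+|b|)$ and $|R_{j+1}e^{-x}|\le1$. Restricting the last integral to a subinterval of length $c/(1+|b|)$ gives

$$p_{j+1}(y)\ge c\,\Gamma_j(b)\exp\{-(|y-\mu|+C)^2/(2\tau^2)\}.\tag{P.4}$$

*Step 1: there is $b_j\ge X_{j+1}$ such that $1/\Gamma_j(b_j)$ has a tame upper bound.* Put $\bar Z(x)=E[Z_j\mid\mathcal G_j,\xi_j=x]$, $l(x)=D+(X_{j+1}-x)^+$ and

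$$U(x)=\exp\{|x|+l(x)(1+|\bar Z(x)|/\tau)+l(x)^2/(2\tau^2)\}.$$

The variable $l(\xi_j)=D+\log^+|W_{j+1}|$ satisfies $Ee^{Cl(\xi_j)^2}<\infty$ for every $C$. Also $Ee^{\bar Z(\xi_j)^2/4}\le\sqrt2$ by Jensen's inequality. With (F1) and the inequalities of Young and Hölder, this shows that $U(\xi_j)$ is tame. So is $Y=2E[U(\xi_j)\mid\mathcal G_{j+1}]$.

The set $\{U\le Y\}$ has $\bar p_j$-mass at least $\frac12$ and length less than $2Y$. It therefore contains a point $x$ with $\bar p_j(x)\ge1/(4Y)$. The factor $\varphi(R_{j+1}e^{-x})$ increases in $x$. So (P.3) and Jensen's inequality give

$$\bar p_j(x+h)\ge\bar p_j(x)/U(x)\ge1/(4Y^2),\qquad0\le h\le l(x).$$

Take $b_j=\max(x,X_{j+1})$ and note that $|b_j|\le Y$.

By (P.4) with $j=1$, $b=b_1$ and $\mu=0$, the conclusion of the lemma holds with $k=2$ for every $v<\tau^2$.

*Step 2: induction.* Suppose that $p_j(x)\ge e^{-x^2/(2v)}/Y$ for all $x$, with some tame $Y$. Put $v'=\tau^2+\gamma^2v$. Given $y$, let $b=\gamma v|y|/v'$ and $\mu=\gamma b\operatorname{sgn}y$. Then

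$$b^2/v+(y-\mu)^2/\tau^2=y^2/v'.$$

If $b\le X_{j+1}$, apply (P.4) with $b_j$ in place of $b$. Otherwise apply it with $b$. In that case $\bar p_j(x)\ge\varphi(1)e^{-x}p_j(x)/\Pi_j(R_{j+1})$ on $[b,b+D]$, and $\Pi_j(R_{j+1})\le E[e^{-\xi_j}\mid\mathcal G_j]$ is tame. In both cases

$$p_{j+1}(y)\ge\exp\{-y^2/(2v')-C|y|\}/Y',$$

with a tame $Y'$ that does not depend on $y$. The conclusion thus holds for $p_{j+1}$ and every variance below $v'$. The iterates of $v\mapsto\tau^2+\gamma^2v$ converge to $\tau^2/(1-\gamma^2)$, which completes the proof. ■

**Proof of Lemma 4.2:**

Put $B(w,y)=(\sigma^2w^2-2awy+y^2)/\tau^2$ and

$$F(x,\mu)=(2\pi\tau)^{-1}p_{k-1}(x)e^{-x}\exp\{-B(re^{-x},y-\mu)/2\}.$$

Then $q_\pm(r,y)=\int F(x,m_\pm(x))dx$.

*Step 1: the quadratic forms.* For real $w,y$ let $B_v(w,y)=\operatorname{Re}B(we^{-iv},y)$. In this proof set $\lambda=\cos\alpha/\cos2\alpha$, $b=\lambda\cos\alpha\ge1$ and $\beta=(1-b\rho^2)/\tau^2$. Completing squares gives

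$$B(w,y)=\frac{(\sigma w-\rho y)^2}{\tau^2}+\frac{y^2}{\sigma^2},\qquad B_\alpha(\lambda w,y)=b\,\frac{(\sigma w-\rho y)^2}{\tau^2}+\beta y^2.\tag{P.5}$$

Since $2\alpha<\theta$, (2.2) yields

$$2\beta\tau^2=2-\rho^2-\rho^2/\cos2\alpha>\tau^2/V.$$

The same computation shows that the forms $B_v$, $|v|\le\alpha$, are uniformly positive definite. Choose $\iota\in(0,\frac13)$ with $2(1-\iota)\beta>(1+\iota)/V$. For complex $\mu$ and $|v|\le\alpha$, Young's inequality gives

$$\operatorname{Re}B(we^{-iv},y-\mu)\ge(1-\iota)B_v(w,y)-C|\mu|^2.\tag{P.6}$$

*Step 2: a contour shift.* We have $q_+-q_-=\int G(x,Nx)dx$, where

$$G(x,\vartheta)=F\big(x,m_0(x)+\delta e^{-\kappa x^2}e_s(\vartheta)\big)-F\big(x,m_0(x)-\delta e^{-\kappa x^2}e_s(\vartheta)\big).$$

This function is entire in $x$, and $G(x,\vartheta+\pi)=-G(x,\vartheta)$. For $|v|\le\alpha$ we have $|m_0(x+iv)|\le C(1+|x|)$. Use (P.3), (P.6) and Cauchy's estimate for $\partial_\mu F$. They produce a factor $e^{C_1x^2}$ with $C_1$ independent of $\kappa$. With $\kappa=C_1+1$ and $T$ large, we obtain

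$$|G(x+iv,\vartheta)|\le C\delta\,p_{k-1}(x)e^{-x-x^2}\exp\{-\tfrac{1-\iota}2B_v(re^{-x},y)\}.$$

The same bound holds for $\partial_\vartheta^2G$. We may thus integrate the Fourier series $G(x,Nx)=\sum_{j\text{ odd}}G_j(x)e^{ijNx}$ term by term. Moving the $j$-th integral to $\operatorname{Im}x=\alpha\operatorname{sgn}j$ gains the factor $e^{-|j|\alpha N}$. Hence $|q_+-q_-|\le C\delta e^{-\alpha N}\Delta$, where

$$\Delta(r,y)=\int p_{k-1}(x)e^{-x}\exp\{-\tfrac{1-\iota}2B_\alpha(re^{-x},y)\}dx.$$

It remains to show that $E\iint\Delta^2/q_+\le C$.

*Step 3: the case $\gamma=0$.* Here $V=\sigma^2$, and we take $k=2$. Since $|m_+|\le1$,

$$q_+(r,y)\ge c\int p_1(x)e^{-x}\exp\{-\tfrac{1+\iota}2B(re^{-x},y)\}dx.$$

In $\Delta$ replace $x$ by $x-h$, with $h=\log\lambda$. The Cauchy–Schwarz inequality and the substitution $w=re^{-x}$ give

$$\iint\frac{\Delta^2}{q_+}\le C\int\frac{p_1(x-h)^2}{p_1(x)}dx\iint\exp\{-(1-\iota)B_\alpha(\lambda w,y)+\tfrac{1+\iota}2B(w,y)\}\,dw\,dy.$$

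The first integral is at most $e^{h^2/\tau^2}$ by (P.3). The second is finite by (P.5) and the choice of $\iota$.

*Step 4: the case $\gamma>|\rho|$.* Here $V=\tau^2/(1-\gamma^2)$. Choose $v\in(0,V)$ and $\beta'$ with $1/(2v)<\beta'<(1-\iota)\beta$. By Lemma 4.1 there are $k$ and a tame $Y_1$ with $1/p_k(y)\le Y_1e^{y^2/(2v)}$.

By (P.5), $(1-\iota)B_\alpha(w,y)\ge e^{-2h}w^2+\beta'y^2$ for some constant $h$. Replacing $x$ by $x-h$ in $\Delta$ gives

$$\Delta(R_k,y)\le Ce^{-\beta'y^2/2}\,\Pi_{k-1}(R_k)\,Y_2,\qquad Y_2=E\Big[\frac{p_{k-1}(\xi_{k-1}-h)}{p_{k-1}(\xi_{k-1})}\,\Big|\,\mathcal G_k\Big].$$

The variable $Y_2$ is tame by (P.3). Since $q_+(R_k,y)=\Pi_{k-1}(R_k)p_k(y)$ and $\Pi_{k-1}$ is the conditional density of $R_k$,

$$E\iint\frac{\Delta^2}{q_+}\le C\,E[Y_1Y_2^2]\int e^{-\beta'y^2+y^2/(2v)}dy\le C.\qquad■$$

**Proof of Theorem 4.3:**

By Theorem 3.6, it suffices to prove the lower bound for $q=1$. We pass from $m_+$ to $m_-$ by a hybrid argument, changing one residue class of dates at a time.

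Take $k$ and $\kappa$ from Lemma 4.2. Start (2.1) at $\xi_0=0$ and run it for $2T$ steps. For $0\le i\le k$, let $\mathbb P_i$ be the law under which step $t$ uses $m_-$ if $t>k$ and $(t\bmod k)<i$, and uses $m_+$ otherwise. The bound (F1) holds under all these laws. By (F3), the laws of $(R_{T+1},\dots,R_{2T})$ under $\mathbb P_0$ and $\mathbb P_k$ are within $o(1)$, in total variation, of the stationary sample laws for $m_+$ and $m_-$.

To compare $\mathbb P_{i+1}$ with $\mathbb P_i$, reveal all returns and also the states $\xi_t$ with $t\equiv i\pmod k$. The conditional law of each new observation depends only on the steps since the last revealed state. It therefore differs between the two measures only at dates $t>k$ with $t\equiv i\pmod k$. At such a date the two densities are $q_-$ and $q_+$ for the block started at $\xi_{t-k}$.

By the chain rule and Lemma 4.2, the Kullback–Leibler divergence of the revealed data is at most

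$$CT\delta^2e^{-2\alpha N}=C\delta^2\to0.$$

Apply Pinsker's inequality and sum over the $k$ values of $i$. The stationary sample laws for $m_+$ and $m_-$ then have total variation distance $o(1)$.

Since $m_\pm(0)=\pm\delta e_s(0)$, every estimator satisfies

$$\max_\pm E_\pm|\hat m-m_\pm(0)|\ge(1-o(1))(1-\epsilon)(\mathcal K_s-\epsilon)L(2\alpha/n)^s.$$

Let $\epsilon\downarrow0$ and $\alpha\uparrow\theta/2$. ■

**Proof of Proposition 4.4:**

Take $N=2n/\pi$ and $m(x)=LN^{-s}e_s(Nx)$, which lies in $\mathcal M$ for large $T$. The transform $\phi_f$ is bounded and supported in $|u|\le(1-c)N$. As in the proof of Lemma 3.2, $D_0(f)$ and $D_1(f)$ are within $O(T^{-c})$ of their means with high probability.

The first mean is $p(0)+o(1)$. All frequencies of $m$ have modulus at least $N$, and $|\phi_p(u)|\le e^{-\sigma^2u^2/2}$. The second mean is therefore $\int fmp=O(e^{-cn^2})$. So the estimator is $o_p(n^{-s})$, whereas $m(0)\ge(\mathcal K_s-\epsilon)L\{\pi/(2n)\}^s$. Let $\epsilon\downarrow0$. ■

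## References

[1] Bosq, D. (1996). Nonparametric Statistics for Stochastic Processes. Lecture Notes in Statistics **110**, Springer, New York.

[2] Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52**, 24–39 and 237–249.

[3] Comte, F. (2004). Kernel deconvolution of stochastic volatility models. *J. Time Ser. Anal.* **25**, 563–582.

[4] Comte, F., Lacour, C. and Rozenholc, Y. (2010). Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* **154**, 59–73.

[5] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[6] Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**, 1900–1925.

[7] Franke, J., Härdle, W. and Kreiss, J.-P. (1998). Nonparametric estimation in a stochastic volatility model. Preprint, March 31, 1998.

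[8] Hairer, M. and Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, Basel, 109–117. arXiv:0810.2777.

[9] Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2**, 33–45.

[10] Lacour, C. (2008). Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.* **99**, 787–814.
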